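# SELF-ORGANIZATION WITHOUT A BOUND ON THE LIKELIHOOD: CONVERGENCE OF THE EM ALGORITHM FOR NORMAL AND RELATED MIXTURES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A recognition system that is shown patterns without being told their classes, or images, has to estimate a mixture of distributions. Shlezinger [1] called this problem self-organization and solved it by alternating recognition and learning. His procedure is now known as the EM algorithm [2]. He proved that it increases the likelihood and deduced that the a posteriori probabilities converge. The deduction rests on three assumptions: the likelihood is bounded above, the stationary points are finite in number, and they are stable under small perturbations of their equation.

For two or more normal images with unknown means and covariances, the first two assumptions fail for every sample. The likelihood is unbounded [3], and coinciding images produce a continuum of stationary points. There are also runs on which the likelihood actually tends to infinity [4, 5]. On such a run its monotonicity does not even show that the steps become small. Several images may collapse at once, onto subspaces of different dimensions and at different speeds, while competing for the same patterns.

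Here all three assumptions are removed for a class of distributions that we call determinantal. The class includes normal images with full, block-diagonal, diagonal or spherical covariances. Each image has its own parameters, and the arithmetic is exact. For every sample on which the algorithm is defined, and every start with positive a priori probabilities and nonsingular parameters, we prove the following, whether or not the likelihood stays bounded.

- The a posteriori probabilities have finite total variation (Theorem 2).
- All parameters of all images converge, including those of images that collapse or whose probability tends to zero (Theorem 3).
- The limit, which may be singular, satisfies the likelihood equations of a reduced problem in which each image is confined to a subspace (Theorems 1 and 3).

Repeated patterns and samples that are not in general position are allowed.

## FORMULATION OF THE PROBLEM

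Let $v_1,\dots,v_m$ be the sample and $s$ the number of images. The $k$-th image has a priori probability $p_k$ and density $p(v/a_k)$. The logarithmic likelihood is

$$L=\sum_{i=1}^m\lambda_i,\qquad \lambda_i=\log\sum_{k=1}^s p_k\,p(v_i/a_k).$$

We call the $k$-th image **determinantal** if its parameter $a_k$ can be identified with a positive definite matrix $W_k$ of order $n_k$ so that

$$p(v_i/a_k)=\gamma_{ik}(\det W_k)^{-\beta_k}e^{-\beta_kq_{ik}},\qquad q_{ik}=\operatorname{tr}(W_k^{-1}X_{ik}).\tag{1}$$

Here $\beta_k,\gamma_{ik}>0$ are constants, and $X_{1k},\dots,X_{mk}$ are fixed positive semidefinite matrices with positive definite sum. Every convex combination of these matrices with positive coefficients must be an admissible value of $W_k$.

We assume that the upper left entry of each $X_{ik}$ is 1. This costs nothing, since $X$ and $W$ may be replaced by $\operatorname{diag}(1,X)$ and $\operatorname{diag}(1,W)$. Put $n=\max_k n_k$.

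The following images are determinantal, and different kinds may occur in one mixture.

1. *Normal images in $\mathbb R^d$ with unknown mean $\mu$ and covariance $\Sigma$*, when the sample does not lie in a hyperplane. As in [6], take $\beta=1/2$ and
$$X_i=\begin{pmatrix}1&v_i^T\\ v_i&v_iv_i^T\end{pmatrix},\qquad W=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}.$$
Then $\det W=\det\Sigma$ and $q_i=1+(v_i-\mu)^T\Sigma^{-1}(v_i-\mu)$.

2. *Normal images with diagonal or block-diagonal covariance*, when the preceding condition holds in each block. Take the direct sum of the matrices for the blocks.

3. *Normal images with covariance $\sigma^2I$*, when the patterns are not all equal. Take $\beta=d/2$ and
$$X_i=\begin{pmatrix}I&v_i\\ v_i^T&|v_i|^2\end{pmatrix},\qquad W=\begin{pmatrix}I&\mu\\ \mu^T&|\mu|^2+d\sigma^2\end{pmatrix}.$$
Then $\det W=d\sigma^2$ and $q_i=d+|v_i-\mu|^2/(d\sigma^2)$.

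4. *Exponential images*, for nonnegative patterns that are not all zero ($X_i=\operatorname{diag}(1,v_i)$, $\beta=1$), and *completely known densities* that are positive on the sample ($X_i=1$).

In the normal examples the mean and covariance are polynomials in the entries of $W$, so they converge whenever $W$ does.

**The convergence problem.** All images are determinantal, and the algorithm below is started from arbitrary positive $p_k$ with sum 1 and admissible $W_k$. We must decide whether the quantities it computes have limits, and describe those limits. These are the standing assumptions of every statement that follows.

## THE SELF-ORGANIZATION ALGORITHM

The iteration number is written as an argument. An omitted argument is always $t$.

**Stage 1 (recognition).** Compute
$$\alpha_{ik}=p_k\,p(v_i/a_k)\,e^{-\lambda_i}.$$

**Stage 2 (learning).** Put
$$p_k(t+1)=\frac1m\sum_i\alpha_{ik},\qquad w_{ik}(t+1)=\frac{\alpha_{ik}}{m\,p_k(t+1)},\qquad W_k(t+1)=\sum_iw_{ik}(t+1)X_{ik}.\tag{2}$$

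The matrix $W_k(t+1)$ is the unique maximizer of $\sum_i\alpha_{ik}\log p(v_i/a_k)$. All the weights $w_{ik}$ are positive, so the algorithm can be continued indefinitely.

With the notation $\nu_k=-\log\sum_j\gamma_{jk}e^{-\beta_kq_{jk}-\lambda_j}$, the two stages give

$$-\log w_{ik}(t+1)=\beta_kq_{ik}+\lambda_i-\nu_k-\log\gamma_{ik},\tag{3}$$

$$m\,p_k(t+1)=p_k(\det W_k)^{-\beta_k}e^{-\nu_k}.\tag{4}$$

Collapsing images compete through the large factors $(\det W_k)^{-\beta_k}$. A bounded oscillation in the ratio of two such factors could already make the $\alpha_{ik}$ oscillate, so orders of magnitude will not suffice. We shall separate the collapsing directions in groups, starting with the fastest, and find the contribution of each group to the determinant with a relative error tending to zero. What remains is a slightly perturbed run of the algorithm on a problem with bounded likelihood.

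## BASIS OF THE CONVERGENCE

Fix a run. Relations between sequences are asserted for all sufficiently large $t$. The letters $c,C$ denote positive constants, which may depend on the run and change from line to line.

A sequence is *negligible* if it is $O(\vartheta^t)$ for some $\vartheta<1$. The letter $\varepsilon$ denotes negligible sequences of numbers or matrices, not always the same one. We write

- $a\ll b$ if $a/b$ is negligible;
- $a\doteq b$ if $a-b=\text{const}+\varepsilon$;
- $a\asymp b$ if $cb\le a\le Cb$.

Consider one image and omit its index. We say that pattern $i$ *lies in* a subspace $F$, and write $i\in F$, if the range of $X_i$ is contained in $F$. The *span* of a set of patterns is the sum of their ranges. A *flat* is the span of a nonempty set of patterns, so there are finitely many flats.

For a flat $F$, let $T_F$ be the restriction of the quadratic form $W^{-1}$ to $F$, regarded as an operator on $F$. Put
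$$y_F=\max_{i\in F}q_i,\qquad \eta_F=\max_{i\notin F}w_i,$$
with $\eta_F=0$ if $F$ is the whole space.

**Lemma 1.** Let $W=\sum w_iX_i$, where $w_i>0$ and $\sum w_i=1$. With constants depending only on the $X_i$:

(a) $1\le q_i\le n/w_i$;

(b) if $i$ lies in the span of a set $B$, then $q_i\le C\max_{j\in B}q_j$;

(c) $i$ lies in the span of $\{j:w_j\ge c_0/q_i\}$, where $c_0>0$;

(d) $cI\le T_F\le Cy_FI$, and on $F$ we have $T_F^{-1}=\sum_{i\in F}w_iX_i+O(\eta_F)$.

**Proof.** Since $W_{11}=1$, Cauchy's inequality gives $x^TW^{-1}x\ge x_1^2$, and hence $q_i\ge1$. Also $\sum w_iq_i$ equals the order of $W$. This proves (a). Under the hypothesis of (b) we have $X_i\le C\sum_{j\in B}X_j$, which proves (b).

Let $H$ be the span in (c), possibly zero, and suppose $i\notin H$. Choose a vector $e\perp H$, depending only on $H$ and $i$, with $e^TX_ie=1$. Since $X_i\le q_iW$,
$$1\le q_i\sum_{j\notin H}w_j\,e^TX_je\le Cc_0.$$
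This is impossible for small $c_0$.

The bounds on $T_F$ hold because $W\le CI$ and $\sum_{i\in F}X_i$ is positive definite on $F$. Finally, write $R=\sum_{j\notin F}w_jX_j$ in blocks corresponding to $F\oplus F^\perp$. The operator $T_F^{-1}$ is a Schur complement of $W$, namely
$$T_F^{-1}=\sum_{i\in F}w_iX_i+(R_{11}-R_{12}R_{22}^{-1}R_{21}).$$
The last term lies between $0$ and $R_{11}$. The lemma is proved.

We next introduce two concepts that describe the speeds of collapse.

A **system of scales** consists of finitely many positive sequences, possibly none, together with all their shifts $z(t+j)$, $j\in\mathbb Z$. Its members are called scales, and their real linear span is denoted by $G$. Sequences that agree for large $t$ are identified. We require:

(S1) Of any two different scales, one is $\ll$ the other.

(S2) Every scale $z$ tends to infinity, satisfies $\log z(t+1)\ge cz(t)$, and has $\log z\doteq g$ for some $g\in G$.

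By (S2), the sequences $t/z$, $(\log z)/z$ and $z(t)/z(t+1)$ are negligible. By (S1), each nonzero $g\in G$ has the form $az(1+\varepsilon)$, with $a\ne0$ and $z$ a scale. Thus $G$ is totally ordered by comparison for large $t$.

A **resolution** of the run consists of a system of scales and, for each image, a flat $F_k$ and an element $g_k\in G$. Writing $T_k,y_k,\eta_k$ for the quantities attached to $F_k$, we require:

(R1) $\eta_ky_k$ is negligible.

(R2) $-\beta_k\log\det W_k\doteq g_k+\beta_k\log\det T_k$.

Thus $g_k$ accounts for the collapse transverse to $F_k$. The *trivial resolution* has no scales, $F_k=\mathbb R^{n_k}$ and $g_k=0$.

For any resolution put $Y=\max_ky_k$. By (R1) and Lemma 1(c),

$$B_k(t)=\{j:w_{jk}\ge c_0/y_k\}\quad\text{spans exactly }F_k.\tag{5}$$

Our aim is a resolution in which $Y$ is bounded.

**Lemma 2.** Let a resolution be given. Let $E\ge1$ be a sequence such that $\log Y=O(E)$ and each $g\in G$ satisfies either $g=O(E)$ or $E=o(|g|)$. Then there are $h_i\in\{g_1,\dots,g_s\}$ and $\bar h_k\in\{h_1,\dots,h_m\}$ with
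$$\lambda_i=h_i+O(E),\qquad \nu_k=\bar h_k+O(E).$$
Consequently, with $h_{ik}=h_i-\bar h_k$,

$$-\log w_{ik}(t+1)=\beta_kq_{ik}+h_{ik}+O(E).\tag{6}$$

**Proof.** Call two elements of $G$ equivalent if their difference is $O(E)$. The equivalence classes inherit the order of $G$.

Fix $i$, and for each $t$ choose $k(t)$ with $\alpha_{i,k(t)}(t)\ge1/s$. For $k=k(t-1)$, formulas (2) show that $p_k(t)$ and $w_{ik}(t)$ are at least $1/(ms)$. Hence $q_{ik}(t)\le C$, and (R2) and Lemma 1(d) give the first of the inequalities
$$g_{k(t-1)}(t)-C\le\lambda_i(t)\le g_{k(t)}(t)+CE(t).$$
The second follows in the same way from $e^{\lambda_i}\le s\,p(v_i/a_{k(t)})$. The class of $g_{k(t)}$ is therefore eventually nondecreasing in $t$. It takes finitely many values, so it is eventually constant. Take for $h_i$ one of the $g_k$ in this class.

Now fix $k$, and let $j(t)$ maximize $w_{jk}(t)$. Then $w_{j(t),k}(t)\ge1/m$ and $q_{j(t),k}(t)\le nm$. Applying (3) to $j(t+1)$ and to $j(t)$ gives
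$$\lambda_{j(t+1)}(t)-C\le\nu_k(t)\le\lambda_{j(t)}(t)+C.$$
So the class of $h_{j(t)}$ is eventually nonincreasing, hence eventually constant. This defines $\bar h_k$, and (6) follows from (3). The lemma is proved.

**Lemma 3.** Suppose that $Y$ is unbounded. After enlarging the system of scales if necessary, there is a scale $Z$ such that $Y=O(Z)$, $Y\ne o(Z)$, and

$$\log\big[Z(t+1)\,w_{ik}(t+1)\big]=\beta_k\big[r_{ik}(t)Z(t)-q_{ik}(t)\big],\tag{7}$$

where each sequence $r_{ik}(t)$ either tends to $+\infty$, or tends to $-\infty$, or equals $\text{const}+\varepsilon$.

**Proof.** *Step 1: the position of $Y$ among the existing scales.* Let $\bar q=\max_{i,k}q_{ik}$. Apply Lemma 2 to the trivial resolution with $E=1+\log\bar q$. Together with Lemma 1(a), it gives $\log\bar q(t+1)\le C\bar q(t)$.

Let $z$ be a scale, with constant $c$ in (S2), and choose $K\ge1$ with $cK\ge C+\log K$. For a fixed large $t_0$, choose $j\ge0$ with $z(t_0+j)\ge K\bar q(t_0)$. By induction, $z(t+j)\ge K\bar q(t)$ for all $t\ge t_0$. Hence $Y=o(z(t+j'))$ for every $j'>j$.

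Since the system has finitely many generating sequences, every nonempty set of scales satisfying $Y\ne o(z)$ has a largest member. Let $\Lambda$ be the largest of all such scales, or put $\Lambda=1$ if there are none. In both cases $Y\ne o(\Lambda)$.

Call $g\in G$ *small* if $g=O(\Lambda)$, and *large* otherwise. For large $g$ we have $Y+\Lambda=o(|g|)$. We may therefore apply Lemma 2 with $E=\Lambda+\log Y$.

*Step 2: a recursion for $Y$.* Let $\varphi_k$ be the least of the elements $h_{ik}$, $i\in F_k$, for which $\{i\in F_k:h_{ik}\le\varphi_k\}$ spans $F_k$. Put
$$\varphi=\max_k\varphi_k,\qquad \Theta(t)=\log Y(t+1)-\varphi(t).$$
We claim that

$$cY-C\Lambda\le\Theta\le C(Y+\Lambda).\tag{8}$$

The upper bound follows by applying (6) and Lemma 1(a),(b) to the spanning sets just described.

For the lower bound, first take $k$ with $\varphi_k=\varphi$. By (5), the set $B_k(t+1)$ contains a pattern with $h_{ik}\ge\varphi$. For that pattern (6) gives

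$$\log Y(t+1)\ge\varphi-CE.\tag{9}$$

Call a pair $(i,k)$ with $i\in F_k$ *low* if $\varphi-h_{ik}$ is large and positive. For a low pair, (6), (9) and Lemma 1(a) give
$$\log\frac{q_{ik}(t+1)}{Y(t+1)}\le C(Y+\Lambda)-(\varphi-h_{ik})\to-\infty.$$
Thus $q_{ik}=o(Y)$ for low pairs.

Now, for a given $t$, take $k$ with $y_k(t)=Y(t)$. The set $B_k(t+1)$ spans $F_k$, so by Lemma 1(b) it contains a pattern $j$ with $q_{jk}(t)\ge cY(t)$. The pair $(j,k)$ is not low, and hence $h_{jk}\ge\varphi-C\Lambda$. By (6),
$$\log Y(t+1)\ge-\log w_{jk}(t+1)-C\ge\varphi+cY-CE.$$
The term $\log Y$ in $E$ can be absorbed by changing $c$ and $C$. This proves (8).

Choose $\psi\in G$ with $\psi(t)\doteq\log\Lambda(t+1)$, and put $R=Y/\Lambda$. Then
$$\log R(t+1)=\varphi-\psi+\Theta+O(1).$$
If $\varphi-\psi$ were large and negative, (8) would give $R\to0$, contrary to the choice of $\Lambda$. Hence $\varphi-\psi\ge-C\Lambda$. It follows that

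$$\varphi\ge-C\Lambda,\qquad \log R(t+1)\ge\Lambda\,(cR-C).\tag{10}$$

*Step 3: the case of bounded $R$.* Since $Y$ is unbounded, $\Lambda$ is a scale. Take $Z=\Lambda$.

Let $E'$ be the largest scale with $E'\ll\Lambda$. It exists by Step 1, since $\Lambda(t-1)$ is one such scale. By (S2), $\log\Lambda=O(E')$, and so $\log Y=O(E')$. Apply Lemma 2 again, now with $E'$. With the new elements $h_{ik}$, relation (7) holds for
$$\beta_kr_{ik}(t)=\frac{\psi-h_{ik}+O(E')}{\Lambda}.$$
These sequences have the required form by (S1).

*Step 4: the case of unbounded $R$.* By (10), once $R$ exceeds a sufficiently large constant it at least doubles at every iteration. Therefore $\Lambda\ll Y$, $E\ll Y$ and $\Theta\asymp Y$. Define
$$Z(t)=\log\Theta(t+1)-\varphi(t).$$
Then $Z=\Theta+O(1)$, so $Z\asymp Y$ and

$$\log Z(t+1)=\varphi(t)+Z(t)+\varepsilon.\tag{11}$$

Adjoin $Z$ and its shifts to the system. Condition (S2) follows from (10) and (11).

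To check (S1), let $z$ be an old scale. If $z$ is small, then $z\ll Z$. If $z$ is large, then $Z=o(z)$. In this case choose $\psi'$ in the old space $G$ with $\psi'(t)\doteq\log z(t+1)$. By (11),
$$\log\frac{z(t+1)}{Z(t+1)}=\psi'-\varphi-Z+O(1).$$
The left side tends to $+\infty$, so $\psi'-\varphi$ must be large and positive. The right side then exceeds $t$, whence $Z\ll z$. Shifting these relations compares every shift of $Z$ with every old scale. The shifts of $Z$ are comparable with one another by (S2).

Finally, (6) and (11) give (7) with
$$\beta_kr_{ik}(t)=1+\frac{\varphi-h_{ik}+O(E)}{Z}.$$
This equals $1+\varepsilon$ if $\varphi-h_{ik}$ is small, and tends to $\pm\infty$ otherwise. The lemma is proved.

**Lemma 4.** If $Y$ is unbounded, there is a resolution with a smaller value of $\sum_k\dim F_k$.

**Proof.** Take $Z$ from Lemma 3. Fix an image, omit its index, and consider the patterns $i\in F$. Put $u_i=Zw_i$ and $r_i=\lim r_i(t)\in[-\infty,+\infty]$. Then

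$$\log u_i(t+1)=\beta\,[r_i(t)Z-q_i].\tag{12}$$

*Step 1: the new flat.* Choose $M\ge1$ so that $2n/M<r_i$ whenever $r_i>0$. Call $i$ *heavy* at time $t$ if $u_i(t)\ge M$, and let $H(t)$ be the span of the heavy patterns. The pattern of largest weight lies in $F$ and is heavy, so $H(t)$ is a flat. We claim that

$$q_i(t)\le\varepsilon Z(t)\quad\text{whenever $i$ is heavy at time }t+1.\tag{13}$$

If $r_i\le0$, this follows at once from (12). Suppose that $r_i>0$ and that $i$ is heavy at some sufficiently late time. At that time $q_i\le nZ/M$, so $\log u_i(t+1)\ge\beta nZ/M$. Thus $i$ remains heavy forever, and $q_i/Z\le n/u_i$ is negligible. This proves (13).

By Lemma 1(c), a pattern $i$ that is heavy at time $t+1$ lies in the span of the patterns with $w_j(t)\ge c_0/q_i(t)$. These lie in $F$ by (5), and they are heavy at time $t$ by (13). Hence $H(t+1)\subset H(t)$, and $H(t)$ is eventually a fixed flat $H\subset F$.

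By (13) and Lemma 1(b), $y_H\ll Z$. Also $\eta_H\le\max(M/Z,\eta_F)$. So (R1) holds for $H$. Since $Y\ne o(Z)$, we have $H\ne F$ for at least one image. It remains to verify (R2) for each such image.

*Step 2: the transverse form.* Let $H\ne F$. The set (5) contains a pattern outside $H$, so $c_0/y_F\le M/Z$. Hence $y_F\asymp Z$, and $\eta_FZ$ is negligible.

Decompose $F=H\oplus V$ orthogonally, and write $S=T_F^{-1}$ in the corresponding blocks. For $x=(x_1,x_2)$, block inversion gives

$$x^TT_Fx=x_2^TS_{22}^{-1}x_2+(x_1-S_{12}S_{22}^{-1}x_2)^T\,T_H\,(x_1-S_{12}S_{22}^{-1}x_2),\tag{14}$$

and $\det T_F=\det T_H/\det S_{22}$.

Put $Q=(ZS_{22})^{-1}$. For the rest of the proof, $i$ ranges over the patterns that lie in $F$ but not in $H$. For these patterns $u_i<M$, and the $V$-block $\Xi_i$ of $X_i$ is nonzero. By Lemma 1(d),

$$Q^{-1}=\sum_iu_i\Xi_i+\varepsilon,\qquad S_{12}=O(1/Z).\tag{15}$$

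Thus $Q\ge cI$. From (14) and $T_F\le CZI$ we get $Q\le CI$. In particular $S_{12}S_{22}^{-1}$ is bounded. Since $\|T_H\|\le Cy_H\ll Z$, formula (14) gives
$$q_i/Z=\operatorname{tr}(Q\Xi_i)+\varepsilon.$$

Let $J(t)=\{i:u_i(t)\ge e^{-t}\}$. The sum in (15) may be restricted to $J(t)$, so $\sum_{i\in J(t)}\Xi_i$ is positive definite. From (12) and $u_i<M$ we see that no $r_i$ equals $+\infty$, and that

$$\operatorname{tr}(Q(t)\Xi_i)\ge r_i-\varepsilon\quad\text{for all }i,\qquad \operatorname{tr}(Q(t)\Xi_i)\le r_i+\varepsilon\quad\text{for }i\in J(t+1).\tag{16}$$

Since $Q\ge cI$, the numbers $r_i$ are positive on every set $J$ that occurs at late times.

*Step 3: the determinant of $Q$.* For each such set $J$ define
$$\Delta(J)=\max\{\log\det U:\ U>0,\ \operatorname{tr}(U\Xi_i)\le r_i\text{ for }i\in J\}.$$
The feasible set is nonempty and bounded, so the maximum is attained at some matrix $U_J$.

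By the second part of (16), $Q(t)/(1+\varepsilon)$ is feasible for $J(t+1)$. For $J=J(t)$, formula (15) and the first part of (16) give
$$\operatorname{tr}(U_JQ^{-1})\le\sum_{i\in J}u_ir_i+\varepsilon\le\sum_{i\in J}u_i\operatorname{tr}(Q\Xi_i)+\varepsilon=\dim V+\varepsilon.$$
Applying $\log x\le x-1$ to the eigenvalues of $U_JQ^{-1}$ now yields $\log\det U_J\le\log\det Q+\varepsilon$. Together these facts give

$$\Delta(J(t))-\varepsilon\le\log\det Q(t)\le\Delta(J(t+1))+\varepsilon.\tag{17}$$

The function $\Delta$ takes finitely many values. By (17), $\Delta(J(t))$ is eventually nondecreasing, hence eventually constant. Using (17) once more, we obtain $\log\det Q\doteq0$. Therefore
$$\log\det T_F\doteq\log\det T_H+(\dim V)\log Z.$$
By (S2), condition (R2) holds for $H$ with a new element of $G$. The lemma is proved.

We can now describe the reduced problem. Given a set $I_k$ of patterns spanning $F_k$, define, for positive definite operators $T$ on $F_k$,
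$$f_{ik}(T)=\gamma_{ik}(\det T)^{\beta_k}e^{-\beta_k\operatorname{tr}(TX_{ik})}\quad(i\in I_k),\qquad f_{ik}(T)=0\quad(i\notin I_k).$$
Given also constants $b_k\ge0$, and writing $f_{ik}$ for $f_{ik}(T_k)$, put

$$P_i=\sum_kp_kb_kf_{ik},\qquad p_k^+=\frac{p_kb_k}{m}\sum_i\frac{f_{ik}}{P_i},\qquad (T_k^+)^{-1}=\frac{\sum_i(f_{ik}/P_i)X_{ik}}{\sum_if_{ik}/P_i}.\tag{18}$$

For the images with $b_k>0$, this is one iteration of the algorithm with the densities replaced by $b_kf_{ik}$.

**Theorem 1.** Every run with determinantal images has a resolution with bounded $Y$. For this resolution there are sets $I_k$ spanning $F_k$ and constants $b_k\ge0$ such that:

(a) $cI\le T_k,T_k^+\le CI$ and $P_i\asymp1$;

(b) $\alpha_{ik}=p_kb_kf_{ik}/P_i+\varepsilon$ and $W_k=T_k^{-1}+\varepsilon$, where $T_k^{-1}$ is extended by zero on $F_k^\perp$;

(c) $T_k(t+1)=T_k^++\varepsilon$ for every $k$;

(d) $p_k(t+1)=(1+\varepsilon)p_k^+$ if $b_k>0$, and $p_k$ is negligible if $b_k=0$.

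**Proof.** Start from the trivial resolution and apply Lemma 4 as long as $Y$ is unbounded. The process ends after finitely many steps. Lemma 1(d) and (R1) then give the assertions about $T_k$ and $W_k$ in (a) and (b).

Apply Lemma 2 with $E=1$. For $i\in F_k$ we obtain $-\log w_{ik}(t+1)=h_i-\bar h_k+O(1)$, so $h_i\ge\bar h_k$. Put
$$I_k=\{i\in F_k:h_i=\bar h_k\}.$$
Then $w_{ik}\ge c$ for $i\in I_k$, and all the other weights are negligible. By (5), $I_k$ spans $F_k$.

By (4) and (R2),
$$\log p_k(t+1)-\log p_k(t)=g_k-\bar h_k+O(1).$$
Since $p_k\le1$, we must have $g_k\le\bar h_k$. If $g_k<\bar h_k$, then $p_k$ is negligible, and we put $b_k=0$. If $g_k=\bar h_k$, we define $b_k>0$ from (R2) by
$$(\det W_k)^{-\beta_k}=(1+\varepsilon)\,b_k\,e^{g_k}(\det T_k)^{\beta_k}.$$

The probability $\alpha_{ik}=mp_k(t+1)w_{ik}(t+1)$ is negligible unless $b_k>0$ and $i\in I_k$. For these remaining pairs $g_k=h_i$, and so
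$$p_k\,p(v_i/a_k)=(1+\varepsilon)\,e^{h_i}p_kb_kf_{ik}.$$
Summing over $k$ gives $e^{\lambda_i}=(1+\varepsilon)e^{h_i}P_i$. Since $\lambda_i=h_i+O(1)$, we have $P_i\asymp1$. We also obtain

$$\alpha_{ik}=(1+\varepsilon)\,p_kb_kf_{ik}/P_i\qquad(b_k>0,\ i\in I_k).\tag{19}$$

This completes (b). Summing (19) over $I_k$ and using $\sum_{i\in I_k}w_{ik}(t+1)=1-\varepsilon$ gives (d).

For any $k$, the element $h_i$ is the same for all $i\in I_k$. By (3), the weights $w_{ik}(t+1)$, $i\in I_k$, are therefore proportional to $f_{ik}/P_i$ up to factors $1+\varepsilon$. These ratios are $\asymp1$ and $I_k$ spans $F_k$, which gives the bounds on $T_k^+$. Lemma 1(d) now gives (c). The theorem is proved.

**Corollary.** If every $F_k$ is the whole space, then $L$ is bounded along the run, every $I_k$ is the whole sample, and every $b_k$ equals 1. Otherwise $L\to\infty$ and $L(t+1)\ge e^{cL(t)}$ for large $t$.

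**Proof.** If $F_k$ is the whole space, then $T_k=W_k^{-1}$ and $g_k=0$. This gives the first assertion. If $F_k$ is not the whole space, then $\det W_k\to0$, so $g_k>0$ by (R2). In that case all $h_i\ge0$, and at least one is positive because $\bar h_k\ge g_k$. Hence $L=\sum_ih_i+O(1)$ is asymptotic to a positive multiple of a scale, and (S2) applies. The corollary is proved.

The next proof uses the Łojasiewicz inequality in the following form [7]. If $f$ is a $C^1$ globally subanalytic function on a bounded open set, there are $c>0$ and $\theta\in(1/2,1)$ such that $\|\nabla f\|\ge c|f|^\theta$ wherever $|f|$ is sufficiently small.

**Theorem 2.** For every run with determinantal images,
$$\sum_{t}\sum_{i,k}|\alpha_{ik}(t+1)-\alpha_{ik}(t)|<\infty.$$
The sequences $p_k$ and $P_i$ also have finite total variation. All these quantities approach their limits at the rate $O(t^{-\kappa})$, for some $\kappa>0$ depending on the run.

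**Proof.** In this proof $k$ ranges over the images with $b_k>0$. Put $\rho_k=\sqrt{p_k}$, $\rho_k^+=\sqrt{p_k^+}$, and
$$\mathcal L=\sum_i\log P_i-m\sum_kp_k,\qquad \sigma^2=\sum_k\Big[(\rho_k^+-\rho_k)^2+p_k\|T_k^+-T_k\|^2\Big].$$

Let $\omega_{ik}$ be the numbers $f_{ik}/P_i$ normalized to have sum 1 over $i$. By (18) and Theorem 1(a),

$$\sum_{i\in I_k}\omega_{ik}\log\frac{f_{ik}(T_k^+)}{f_{ik}(T_k)}=\beta_k\sum_{x}(x-1-\log x)\ge c\|T_k^+-T_k\|^2,\tag{20}$$

where $x$ runs over the eigenvalues of $T_k(T_k^+)^{-1}$. Jensen's inequality, as in [1], now gives
$$\mathcal L(p^+,T^+)-\mathcal L(p,T)\ge m\sum_k\Big[p_k^+\log\frac{p_k^+}{p_k}-p_k^++p_k+cp_k^+\|T_k^+-T_k\|^2\Big].$$
We have $p_k^+\asymp p_k$, and $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ for positive $a,b$. So the right side is at least $c\sigma^2$. By Theorem 1(a),(c),(d), there is $\vartheta\in(0,1)$ such that

$$\mathcal L(t+1)-\mathcal L(t)\ge c\sigma^2-\vartheta^t.\tag{21}$$

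Since $\mathcal L(t)$ is bounded, it has a limit $\mathcal L^*$.

The derivatives of $\mathcal L$ in the variables $(\rho_k,T_k)$ are
$$\frac{\partial\mathcal L}{\partial\rho_k}=\frac{2m(p_k^+-p_k)}{\rho_k},\qquad \nabla_{T_k}\mathcal L=m\beta_kp_k^+\big[T_k^{-1}-(T_k^+)^{-1}\big].$$
They are $O(\sigma)$ and $O(\rho_k\sigma)$ respectively. To allow for vanishing $p_k$, pass to the coordinates $(\rho_k,\rho_kT_k)$. By the chain rule, the gradient in these coordinates is $O(\sigma)$.

With suitable constants, the run stays in the bounded open semialgebraic set defined in the new coordinates by
$$0<\rho_k<2,\qquad cI<T_k<CI,\qquad \sum_{k:\,i\in I_k}\rho_k^2>c\quad\text{for all }i.$$
On this set, $\mathcal L$ is the composition of the semialgebraic map to $(\rho,T)$ with a function analytic near the compact closure of its image. So $\mathcal L$ is globally subanalytic, and the Łojasiewicz inequality gives

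$$|\mathcal L(t)-\mathcal L^*|^\theta\le C\sigma.\tag{22}$$

Put
$$D(t)=\mathcal L^*-\mathcal L(t)+\frac{2\vartheta^t}{1-\vartheta},\qquad \tau=\sigma+\vartheta^{t/2}.$$
By (21), $D(t)-D(t+1)\ge c\tau^2$, so $D$ decreases to zero. By (22), $D^\theta\le C\tau$. Concavity gives
$$D(t)^{1-\theta}-D(t+1)^{1-\theta}\ge(1-\theta)D(t)^{-\theta}\big[D(t)-D(t+1)\big]\ge c\tau.$$
Hence $\sum_{t'\ge t}\tau(t')\le CD(t)^{1-\theta}$. Moreover $D(t)-D(t+1)\ge cD(t)^{2\theta}$, which implies $D=O(t^{-1/(2\theta-1)})$.

In one iteration, $p_k$ and $p_kf_{ik}(T_k)$ change by at most $C\sigma+\varepsilon$. All the assertions now follow from Theorem 1(a),(b),(d). The theorem is proved.

Theorem 2 does not control the parameters of an image whose probability tends to zero. For these we use Ax's theorem [8]. It states that if $N\ge1$ analytic functions $\ell_1,\dots,\ell_N$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then
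$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\ell_1,\dots,\ell_N,e^{\ell_1},\dots,e^{\ell_N})\ge N+1.$$

**Lemma 5.** Let the patterns of a set $B$ span $F$, and let $\beta>0$ and $\pi_i>0$. Then the positive definite solutions $T$ on $F$ of the equation

$$T^{-1}=\frac{\sum_{i\in B}\pi_ie^{\ell_i}X_i}{\sum_{i\in B}\pi_ie^{\ell_i}},\qquad \ell_i=-\beta\operatorname{tr}(TX_i),\tag{23}$$

are isolated.

**Proof.** The solutions form a real analytic set. If one of them is not isolated, the curve selection lemma provides a nonconstant analytic arc of solutions. Along this arc, let $N$ be the dimension over $\mathbb Q$ of the span of the $\ell_i$ modulo constants.

The field generated over $\mathbb C$ by all the $e^{\ell_i}$ has transcendence degree at most $N$. By (23) it contains the entries of $T$, and hence every $\ell_i$. Ax's theorem forces $N=0$. Then the $\ell_i$ are constant, and by (23) so is $T$. This contradiction proves the lemma.

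**Theorem 3.** For every run with determinantal images, the limits
$$p_k^*=\lim p_k(t),\qquad W_k^*=\lim W_k(t),\qquad \alpha_{ik}^*=\lim\alpha_{ik}(t)$$
exist for all $i$ and $k$. The range of $W_k^*$ is the flat $F_k$ of Theorem 1. Let $T_k^*$ be the inverse of $W_k^*$ on this range, and put $f_{ik}^*=f_{ik}(T_k^*)$ and $P_i^*=\sum_kp_k^*b_kf_{ik}^*$. Then $P_i^*>0$ and

$$\alpha_{ik}^*=\frac{p_k^*b_kf_{ik}^*}{P_i^*},\qquad \sum_i\frac{f_{ik}^*}{P_i^*}\,(X_{ik}-W_k^*)=0,\tag{24}$$

$$\sum_i\frac{b_kf_{ik}^*}{P_i^*}\le m,\quad\text{with equality if }p_k^*>0.\tag{25}$$

The likelihood is bounded along the run if and only if every $W_k^*$ is nonsingular. In that case (24) and (25) are the likelihood equations of the original problem, including the Kuhn–Tucker inequalities for vanishing probabilities.

**Proof.** By Theorem 2, $p_k$, $\alpha_{ik}$ and $P_i$ converge. By Theorem 1(a), the limits $P_i^*$ are positive. Fix any image, with $b_k=0$ allowed, and put
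$$\Phi_t(T)=\log\sum_i\frac{f_{ik}(T)}{P_i(t)}.$$
Inequality (20) holds for this image too. With Jensen's inequality and Theorem 1(c), it gives
$$\Phi_{t+1}(T_k(t+1))-\Phi_t(T_k(t))\ge c\|T_k^+-T_k\|^2-\max_i\Big|\log\frac{P_i(t+1)}{P_i(t)}\Big|-\varepsilon.$$
The subtracted terms are summable by Theorem 2, and $\Phi_t(T_k(t))$ is bounded. Hence $T_k^+-T_k\to0$, and also $T_k(t+1)-T_k(t)\to0$.

The limit points of the bounded sequence $T_k(t)$ therefore form a connected set. Each of them is positive definite and satisfies (23) with $B=I_k$ and $\pi_i=\gamma_{ik}/P_i^*$. By Lemma 5 there is only one limit point. Theorem 1(b) now gives the convergence of $W_k$, the range of its limit, and (24).

If $b_k>0$, the ratio $p_k(t+1)/p_k(t)$ tends to the left side of (25) divided by $m$. This limit cannot exceed 1, and it equals 1 if $p_k^*>0$. If $b_k=0$, then $p_k^*=0$ and (25) is trivial. The last two assertions follow from the corollary to Theorem 1. The theorem is proved.

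We do not assert that the limit is a maximum. For example, if all the images start at the single normal density that best fits the sample, they remain there. The theorems also do not cover images that share parameters, or families outside the class (1).

## OTHER SOLUTIONS OF THE CONVERGENCE PROBLEM

The classical theorems that followed [1] and [2] are due to Wu [9] and to Redner and Walker [10]; see also [11]. They describe limit points under compactness assumptions, and obtain a single limit under further conditions such as isolation of the stationary points. The bounds of [12] for exponential families require a finite total increase of the likelihood.

Isolation can be replaced by the Łojasiewicz inequality. The summation argument in Theorem 2 is the standard one, as in [13]. Noll [14] applied this approach to the EM algorithm, and Chen, Fan and So [15] applied it to Bregman methods. Salek and Hayashi [16] used square-root coordinates to treat vanishing probabilities in a related multiplicative algorithm, and our coordinates $(\rho_k,\rho_kT_k)$ serve the same purpose. These arguments need an objective with a finite limit. On a collapsing run the likelihood has none, and the role of Theorem 1 is to construct a replacement.

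Balanov and Bendory [17] prove convergence to the true density for the population algorithm, with univariate normal images of known common variance, sufficiently many fitted images and distinct initial means. Their conclusion about the quality of the limit is stronger than ours, but collapse cannot occur in their model.

The closest earlier work on collapse is that of Biernacki and Chrétien [4] in one dimension and of Ingrassia and Rocci [5] in several. They show that a degenerate solution has a domain of attraction, in which the small variance decreases extremely fast. Those results are local and concern the collapsing image. Theorems 1–3 apply from every start and give the convergence of the whole mixture, with any number of images collapsing simultaneously.

Two further ideas are borrowed. The lower bound in (17) is the duality between extremal ellipsoids and determinant-optimal weights, familiar from the equivalence theorem of Kiefer and Wolfowitz [18]. Ax's theorem has been used to show that a normal mixture density has finitely many critical points by Améndola and Rodriguez [19] and by Okuno [20], who credit the method to Wang. Lemma 5 is an argument of the same kind, with the matrix parameter as the unknown.

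## REFERENCES

1. M. I. Shlezinger, "The interaction of learning and self-organization in pattern recognition," Kibernetika, 4, no. 2, 81–88, 1968.
2. A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," J. Roy. Statist. Soc. B, 39, 1–38, 1977.
3. N. E. Day, "Estimating the components of a mixture of normal distributions," Biometrika, 56, 463–474, 1969.
4. C. Biernacki and S. Chrétien, "Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM," Statist. Probab. Lett., 61, 373–382, 2003.
5. S. Ingrassia and R. Rocci, "Degeneracy of the EM algorithm for the MLE of multivariate Gaussian mixtures and dynamic constraints," Comput. Statist. Data Anal., 55, 1715–1725, 2011.
6. R. Hosseini and S. Sra, "Matrix manifold optimization for Gaussian mixtures," Advances in Neural Information Processing Systems, 28, 2015.
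7. K. Kurdyka, "On gradients of functions definable in o-minimal structures," Ann. Inst. Fourier, 48, 769–783, 1998.
8. J. Ax, "On Schanuel's conjectures," Ann. of Math., 93, 252–268, 1971.
9. C. F. J. Wu, "On the convergence properties of the EM algorithm," Ann. Statist., 11, 95–103, 1983.
10. R. A. Redner and H. F. Walker, "Mixture densities, maximum likelihood and the EM algorithm," SIAM Review, 26, 195–239, 1984.
11. S. Chrétien and A. O. Hero, "On EM algorithms and their proximal generalizations," arXiv:1201.5912.
12. F. Kunstner, R. Kumar, and M. Schmidt, "Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent," arXiv:2011.01170.
13. H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," Math. Program., 116, 5–16, 2009.
14. D. Noll, "Alternating Bregman projections and convergence of the EM algorithm," preprint, 2025.
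15. H. Chen, J. Fan, and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536.
16. F. Salek and M. Hayashi, "Relative-entropy geometry and convergence in nonconvex wiretap optimization," arXiv:2610.18785.
17. A. Balanov and T. Bendory, "Global convergence of EM for univariate Gaussian mixtures with free weights," arXiv:2612.34252.
18. J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," Canad. J. Math., 12, 363–366, 1960.
19. C. Améndola and J. I. Rodriguez, "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite," arXiv:2608.28558.
20. A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334.

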